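# Symmetrization in Sparse Precision Matrix Estimation: Exact Rates for ACLIME and Inconsistency of Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ACLIME estimator of Cai, Liu and Zhou estimates a sparse precision matrix column by column, and then keeps the smaller of each pair of transposed entries. We determine how far its error bound can be improved and how much depends on this last step. The data are Gaussian, the eigenvalues are bounded above and below, the columns lie in an $\ell_q$ ball of radius $c_{n,p}$, and the matrix $\ell_1$ norm is at most $M$. Put $\epsilon=\sqrt{\log p/n}$ and $k=c_{n,p}\epsilon^{-q}$. We assume that $k\epsilon\to0$, $p\ge k^2$, and $M$ lies between a large constant and $c_{n,p}^{1/(2-q)}$.

For any fixed tuning constant above $\sqrt2$, the worst-case loss of ACLIME under the matrix $\ell_w$ norm, $1\le w\le2$, has exact order $k\epsilon M^{((2-q)/w-1)_+}$. No symmetric Lipschitz rule for combining transposed entries does better. If symmetrization is omitted or done by averaging, $M$ moves into the exponent: for large enough $p$, the worst-case spectral norm loss is $k^{\Theta(\log M)}\epsilon$. For every $0<q<1$ and $n\le p\le n^{O(1)}$, these two variants diverge on a class with constant radius and constant $M$, on which ACLIME converges at a polynomial rate. The same results hold for the nodewise Lasso with a large enough fixed tuning constant.

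## 1 Introduction

The precision matrix describes conditional dependence among Gaussian variables, and its estimation is a basic step in classification, portfolio selection and graphical modeling. In high dimensions it is often estimated one column at a time by an $\ell_1$ program. Examples are the nodewise Lasso (Meinshausen and Bühlmann, 2006; van de Geer et al., 2014), the Dantzig selector method of Yuan (2010), CLIME (Cai, Liu and Luo, 2011), and its adaptive version ACLIME (Cai, Liu and Zhou, 2016, hereafter CLZ). The resulting matrix is not symmetric. One may leave it alone, average it with its transpose, keep the smaller of each pair of entries, or project it onto the symmetric matrices.

CLZ keep the smaller entry. Over an $\ell_q$ ball with matrix $\ell_1$ norm at most $M$ and bounded condition number, they obtain the rate
$$M^{1-q}c_{n,p}(\log p/n)^{(1-q)/2}$$
under every matrix $\ell_w$ norm, together with a matching minimax lower bound. All eigenvalues of their least favorable matrices are of order $M$, so the factor $M^{1-q}$ in that lower bound comes from scale. When the scale is fixed, other estimators avoid this factor (Sun and Zhang, 2013; Ren et al., 2015). This leaves two questions. How much of the factor does ACLIME itself incur? Is its symmetrization step needed? We answer both.

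Let $X_1,\dots,X_n$ be i.i.d. $N_p(\mu,\Sigma)$, and let $\Omega=\Sigma^{-1}$ have columns $\omega_j$. Write $|\cdot|_w$ for vector and entrywise norms, and $\|A\|_w=\sup_{|x|_w\le1}|Ax|_w$. Fix $0\le q<1$ and $K>1$. With the convention $0^0=0$, the parameter space is
$$
\mathcal G=\Big\{\Omega=\Omega^T:\ \max_j\sum_i|\omega_{ij}|^q\le c_{n,p},\ \ \|\Omega\|_1\le M,\ \ K^{-1}I\preceq\Omega\preceq KI\Big\}.
$$
Put $\epsilon=\sqrt{\log p/n}$ and $k=c_{n,p}\epsilon^{-q}$. For $q=0$, $k$ bounds the number of nonzero entries in a column. Throughout the paper $n,p\to\infty$ and
$$
k\epsilon\to0,\qquad p\ge k^2,\qquad M_0\le M\le c_{n,p}^{1/(2-q)},\tag{1}
$$
where $M_0$ is a sufficiently large constant. The upper limit on $M$ loses only a constant, since Hölder's inequality gives $\|\Omega\|_1^{2-q}\le K^2c_{n,p}$. For large $n$, (1) implies $M\epsilon\le1$ and hence $k\ge M^2$.

We say that a worst-case loss is *at most* $r_n$ if $\inf_{\mathcal G}\mathbb P(\text{loss}\le r_n)\to1$, and *at least* $r_n$ if $\sup_{\mathcal G}\mathbb P(\text{loss}\ge r_n)\to1$. Define
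$$
\nu(w)=\Big((2-q)\max\Big\{\frac1w,\,1-\frac1w\Big\}-1\Big)_+ .
$$
The main results can be summarized as follows.

**Theorem 1.** *Assume (1). Let $\tilde\Omega$ be the matrix of ACLIME columns, with a fixed tuning constant $\delta>\sqrt2$, and let $\hat\Omega$ be the ACLIME estimator. There are constants $c,C>0$, depending only on $q,K,\delta$, such that the following hold.*

*(i) For $1\le w\le\infty$, the worst-case value of $\|\hat\Omega-\Omega\|_w$ is at least $cM^{\nu(w)}k\epsilon$ and at most $CM^{\nu(w)}k\epsilon$.*

*(ii) For both $\tilde\Omega$ and $(\tilde\Omega+\tilde\Omega^T)/2$, the worst-case spectral norm loss is at least $c\min\{k^{c\log M},\sqrt p\}\,\epsilon$ and at most $k^{C\log M}\epsilon$.*

*The same holds if the columns are computed by the nodewise Lasso with $\delta>\sqrt2K$.*

Since $\nu(1)=\nu(\infty)=1-q$, the bound of CLZ cannot be improved for their estimator under these two norms, even at fixed scale. The dependence on $M$ disappears exactly when $2-q\le w\le(2-q)/(1-q)$. Part (ii) shows that the choice of symmetrization can decide consistency.

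**Corollary 1.** *Fix $K>1$ and $a\ge1$, take $\delta$ as in Theorem 1, and let $n\le p\le n^a$. Suppose that either*

*(a) $0<q<1$, $M$ is a sufficiently large constant and $c_{n,p}=M^{2-q}$; or*

*(b) $q=0$, $k=\exp(C'\sqrt{\log p})$ for a sufficiently large constant $C'$, and $M=\sqrt k$.*

*Then $\hat\Omega$ is uniformly consistent under every $\ell_w$ norm. The worst-case spectral norm losses of $\tilde\Omega$ and $(\tilde\Omega+\tilde\Omega^T)/2$ are at least $c\sqrt{p\log p/n}$, which tends to infinity.*

Indeed, in both cases (1) holds, $Mk\epsilon\to0$, and $k^{c\log M}\ge\sqrt p$ for large $n$.

It is well known that an $\ell_1$ program selects false variables when the irrepresentable condition fails (Meinshausen and Bühlmann, 2006; Zhao and Yu, 2006). Heinävaara et al. (2016) showed that $\ell_1$ methods for precision matrices can fail badly when variables are nearly linearly dependent. In our examples the condition number can be arbitrarily close to one, and every column is estimated with $\ell_1$ error $O(k\epsilon)$. The failure arises because a very large number of columns select the same false variable. We know of no earlier lower bound for these estimators that exceeds the minimax order on well-conditioned classes, and of no earlier upper bound on the row sparsity of $\tilde\Omega$ that is free of $p$ on these classes.

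Several tools are borrowed. The column bounds adapt the cone argument of Bickel, Ritov and Tsybakov (2009). The row bound uses conjugation by weights, an idea of Combes and Thomas (1973). The main example is verified by a primal–dual witness in the manner of Wainwright (2009), here built on a false support.

Section 2 describes the estimators. Sections 3 and 4 give the upper and lower bounds, and Section 5 discusses their scope. The remaining proofs are in Section 6.

## 2 Methodology

Below, $c$ and $C$ denote positive constants that may change from line to line. Statements hold for large $n$, and $o(1)$ terms are uniform over indices and over $\mathcal G$.

Let $\Sigma^*$ be the sample covariance matrix, and let $\hat\Sigma$ be $\Sigma^*$ or $\Sigma^*+n^{-1}I$. Given weights $\lambda_{ij}\ge0$, consider two programs for column $j$:
$$
\min|b|_1\quad\text{subject to}\quad|(\hat\Sigma b-e_j)_i|\le\lambda_{ij}\ \text{ for all }i,\tag{D}
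$$
$$
\min\ \tfrac12b^T\hat\Sigma b-b_j+\sum_i\lambda_{ij}|b_i|.\tag{L}
$$
Write $u=\hat\Sigma b-e_j$. A vector $b$ solves (L) if and only if
$$
|u_i|\le\lambda_{ij},\qquad b_iu_i=-\lambda_{ij}|b_i|\qquad\text{for all }i.\tag{2}
$$
By linear programming duality, $b$ solves (D) if and only if there is a dual vector $y$ with
$$
|u_i|\le\lambda_{ij},\quad y_iu_i=-\lambda_{ij}|y_i|,\quad|(\hat\Sigma y)_i|\le1,\quad b_i(\hat\Sigma y)_i=|b_i|\qquad\text{for all }i.\tag{3}
$$

**ACLIME** uses $\hat\Sigma=\Sigma^*+n^{-1}I$ and has two steps.

*Step 1.* Minimize $|b|_1$ subject to $b_j>0$ and $|u_i|\le\delta\epsilon(\sigma^*_{ii}\vee\sigma^*_{jj})b_j$ for all $i$. Set $\breve\omega_{jj}=b_j$ if $\sigma^*_{jj}\le1/\epsilon$, and $\breve\omega_{jj}=\epsilon$ otherwise.

*Step 2.* Let column $j$ of $\tilde\Omega$ solve (D) with $\lambda_{ij}=\delta\epsilon\sqrt{\sigma^*_{ii}\breve\omega_{jj}}$.

**The nodewise Lasso** uses $\hat\Sigma=\Sigma^*$. Let $\hat\beta$ minimize $\frac12\beta^T\hat\Sigma\beta+\delta\epsilon\sum_{i\ne j}|\beta_i|$ subject to $\beta_j=1$. Column $j$ of $\tilde\Omega$ is $\hat\beta/(\hat\Sigma\hat\beta)_j$. By (2), this column solves (L) with $\lambda_{jj}=0$ and $\lambda_{ij}=\delta\epsilon\,\tilde\omega_{jj}$ for $i\ne j$.

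From now on $\tilde\Omega$ is either matrix, with $\delta$ as in Theorem 1 and any choice among multiple solutions. A *rule* is a nonrandom function $\phi:\mathbb R^2\to\mathbb R$. It defines a symmetric estimator $\hat\Omega^\phi$ with entries $\phi(\tilde\omega_{ij},\tilde\omega_{ji})$ for $i\le j$. We write $\hat\Omega$ when $\phi$ returns an argument of smaller magnitude.

Fix $\sqrt2<\delta_1<\delta_0$, with $\delta_0<\delta$ for ACLIME and $\delta_0<\delta/K$ for the nodewise Lasso. Let $\xi=\hat\Sigma\Omega-I$. Call a pair $(i,j)$ with $i\ne j$ *exceptional* if $|\xi_{ij}|>\delta_1\epsilon\sqrt{\sigma_{ii}\omega_{jj}}$.

**Lemma 1.** *The following hold uniformly over $\mathcal G$.*

*(a) For fixed vectors $x,x'$, we have $|x^T(\hat\Sigma-\Sigma)x'|\le C\epsilon|x|_2|x'|_2$ with probability at least $1-p^{-4}$.*

*(b) Let $\mathcal E$ be the event that $|\hat\Sigma-\Sigma|_\infty\vee|\xi|_\infty\le C\epsilon$ and that every row and column contains at most $C$ exceptional pairs. Then $\mathbb P(\mathcal E)\to1$.*

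*(c) A given column contains an exceptional pair with probability $o(1)$.*

Call the weights *admissible* if $0\le\lambda_{ij}\le2K\delta\epsilon$ for all $i,j$, and $\lambda_{ij}\ge\delta_0\epsilon\sqrt{\sigma_{ii}\omega_{jj}}$ for $i\ne j$. There are constants $C_1\ge\delta+2$ and $0<\theta\le1$, depending only on $K$ and $\delta$, such that on $\mathcal E$ admissible weights satisfy
$$
\begin{aligned}
\lambda_{ij}+|\xi_{ij}|&\le(C_1-2)\epsilon&&\text{for all }(i,j),\\
\lambda_{ij}-|\xi_{ij}|&\ge\theta\epsilon&&\text{for nonexceptional }(i,j)\text{ with }i\ne j.
\end{aligned}\tag{4}
$$

The two programs can be analyzed together by combining the primal and dual variables into one complex vector. For a solution $b$, put $h=(b-\omega_j)/\epsilon$, so that
$$
(\hat\Sigma h)_i=(u_i-\xi_{ij})/\epsilon.\tag{5}
$$
Let $v=h$ for (L), and $v=h+\sqrt{-1}\,y$ for (D). Let $S_j$ be the set of $i$ such that $|\omega_{ij}|>\epsilon$ or $(i,j)$ is exceptional. On $\mathcal E$,
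$$
j\in S_j,\qquad|S_j|\le Ck,\qquad\sum_{i\notin S_j}|\omega_{ij}|\le k\epsilon.
$$

**Lemma 2.** *On $\mathcal E$, for admissible weights, there is a complex number $\alpha$ with $|\alpha|\le2$ and $\operatorname{Re}\alpha\ge c$ such that*
$$
\operatorname{Re}\{\alpha\bar v_i(\hat\Sigma v)_i\}\le-\tfrac\theta2|v_i|+C|\omega_{ij}|/\epsilon\qquad(i\notin S_j).\tag{6}
$$
*Moreover,*
$$
|v|_1\le Ck,\qquad|v|_2^2\le Ck,\qquad|(\hat\Sigma-\Sigma)v|_\infty=o(1),\qquad|h_i|\le C_1|\omega_i|_1.\tag{7}
$$

**Lemma 3.** *On $\mathcal E$, for $i\ne j$, the weights are $(1+o(1))\delta\epsilon\sqrt{\sigma_{ii}\omega_{jj}}$ for ACLIME and $(1+o(1))\delta\epsilon\,\omega_{jj}$ for the nodewise Lasso. Both sets of weights are admissible.*

**Remark 1.** CLZ take $\delta\ge2$ because $\Omega$ can be infeasible for smaller values. Lemmas 2 and 3 show that this infeasibility is harmless when $\delta>\sqrt2$. Sun and Zhang (2013) showed earlier that the scaled Lasso tolerates penalties below the union bound level.

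## 3 Properties of the Estimators and Upper Bounds

We begin with the estimator of CLZ.

**Theorem 2.** *Under (1), on the event $\mathcal E$,*
$$\|\hat\Omega-\Omega\|_w\le CM^{\nu(w)}k\epsilon\qquad\text{for all }1\le w\le\infty.$$

Without symmetrization one has to control the rows of $\tilde\Omega$, whose entries come from $p$ different programs.

**Theorem 3.** *Under (1), on the event $\mathcal E$, every column of $\tilde\Omega$ has at most $Ck$ nonzero entries, and every row has at most $k^{C\log M}$. For all $1\le w\le\infty$,*
$$\|\tilde\Omega-\Omega\|_w\le k^{C\log M}\epsilon.$$
*The same loss bound holds for $(\tilde\Omega+\tilde\Omega^T)/2$.*

**Remark 2.** Following Yuan (2010), let $\check\Omega$ be a symmetric matrix nearest to $\tilde\Omega$ in $\|\cdot\|_1$. By (7),
$$\|\check\Omega-\Omega\|_w\le\|\check\Omega-\Omega\|_1\le2\|\tilde\Omega-\Omega\|_1\le Ck\epsilon.$$
Thus the rate $k\epsilon$ is attainable from the same columns under every $\ell_w$ norm. The additional factors in the next section are due entirely to the way the columns are combined.

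## 4 Lower Bounds

### 4.1 A Lower Bound for Entrywise Rules

Call a rule *$L$-regular* if its restriction to $(0,\infty)^2$ is symmetric and $L$-Lipschitz. Examples are averaging and keeping the entry of smaller or of larger magnitude. The rule may depend on $n,p,c_{n,p}$ and $M$.

**Theorem 4.** *Assume (1), with $M_0$ allowed to depend on $L$. For every $L$-regular rule $\phi$ and every $1\le w\le\infty$,*
$$\sup_{\mathcal G}\mathbb P\big(\|\hat\Omega^\phi-\Omega\|_w\ge cM^{\nu(w)}k\epsilon\big)\to1.$$

The rule of CLZ is therefore rate optimal among regular rules. By Remark 2, no regular rule is minimax rate optimal over $\mathcal G$ when $\nu(w)>0$ and $M\to\infty$.

The proof, in Section 6.4, uses two matrices for which a block of entries produces nearly the same unordered pairs $\{\tilde\omega_{ij},\tilde\omega_{ji}\}$. For one matrix the larger number is correct, and for the other the smaller one is.

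### 4.2 A Variable Falsely Selected by Many Columns

**Theorem 5.** *Fix $\Lambda\ge1$ and assume (1), with $M_0$ allowed to depend on $\Lambda$. There are $c_0=c_0(q,K,\delta,\Lambda)>0$, a matrix $\Omega\in\mathcal G$ and an index $i$ with the following property. With probability tending to one, at least $\frac1{24}\min\{p,k^{c_0\log M}\}$ indices $j$ satisfy*
$$\omega_{ij}=0,\qquad|\tilde\omega_{ij}|\ge\Lambda\epsilon,\qquad\tilde\omega_{ji}=0.$$

The spectral norm dominates the Euclidean norm of every row. Hence Theorem 5 gives the lower bound in Theorem 1(ii), and Theorems 2–5 together prove Theorem 1.

The construction rests on the fact that mutually orthogonal vectors can have sign patterns that all correlate with the constant vector. We place such vectors along a tree. Orthogonality keeps the spectrum of $\Omega$ near one. The optimality conditions respond to signs, and so a false selection at one level forces a false selection at the level above.

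**Proof of Theorem 5.** The proof has five steps. Set $\gamma=8C_1+4\Lambda$. Choose an integer $r\ge2$ so large that
$$
\eta:=\frac{8\gamma^2}r\le\frac\theta{2C_1},\qquad\beta:=\gamma\sqrt{2/r}\le\min\Big\{\frac14,\frac{1-1/K}2\Big\}.
$$
The constant $M_0$ is chosen last.

**Step 1: Constructing the matrix.** Let $3^d$ be the largest power of $3$ not exceeding $M^{1/4}$. Let $\mathcal F$ contain one representative of each pair $\pm f$ of nonzero linear forms on $\mathbb F_3^d$. Its size is $D=(3^d-1)/2\ge M^{1/5}$. For $f\in\mathcal F$ and $i\in\mathbb F_3^d$, put
$$
x_f(i)=\begin{cases}1,&f(i)\ne0,\\-2,&f(i)=0.\end{cases}
$$
Two nonproportional forms are independent and uniform at a uniformly chosen point. Hence the $x_f$ have mean zero and are mutually orthogonal. Also $|x_f|_2^2=2\cdot3^d$ and $|x_f|_1=\frac43\cdot3^d$.

Build a rooted tree of depth $R$ whose nodes, called *cells*, are disjoint sets of variables, each identified with $\mathbb F_3^d$. Every cell $P$ of depth less than $R$ has $r$ children for each $f\in\mathcal F$. The union of these $r$ cells is the *group* $G(P,f)$. Let $x_{P,f}$ be the copy of $x_f$ supported on $P$, and define
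$$
A=\frac\gamma{r3^d}\sum_{P,f}\big(x_{P,f}1_{G(P,f)}^T+1_{G(P,f)}x_{P,f}^T\big),\qquad\Omega_0=I_p-A.
$$
All the vectors $x_{P,f}$ and $1_{G(P,f)}$ are mutually orthogonal. Therefore $\|A\|_2=\beta$ and $A^3=\beta^2A$, so that
$$
\Sigma_0:=\Omega_0^{-1}=I+\frac{A+A^2}{1-\beta^2}.\tag{8}
$$

A word $(f_1,\dots,f_R)\in\mathcal F^R$ determines a subtree with levels
$$
U_0=\text{the root cell},\qquad U_{\ell+1}=\bigcup_{P\subset U_\ell}G(P,f_{\ell+1}).
$$
For each word add $m3^dr^R$ further variables, called *sources*. Obtain $\Omega$ from $\Omega_0$ by setting $\omega_{ij}=\omega_{ji}=3C_1\epsilon$ whenever $j$ is a source and $i$ lies in the set $U_R$ of its word. The number of sources is $N=m3^d(Dr)^R$. The tree has at most $2N$ variables.

**Step 2: Choosing the sizes.** Let $R_*$ be the largest integer with $r^{R_*+1}\le k^{1/4}$, and put
$$N_*=\min\{p/3,\ 3^d(Dr)^{R_*}\}.$$
Let $R$ be the largest integer with $3^d(Dr)^R\le N_*$, and let $m=\lfloor N_*/(3^d(Dr)^R)\rfloor$. For large $M_0$ we have $1\le R\le R_*$, $1\le m\le Dr$ and $R_*\ge\log k/(8\log r)$. Since $N_*/2\le N\le N_*$, the construction uses at most $p$ variables, and
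$$
N\ge\tfrac16\min\{p,k^{c_0\log M}\}\ge k^2/6,\qquad c_0=\frac1{40\log r}.\tag{9}
$$

Different words have disjoint sets $U_R$. Hence a row of $\Omega-\Omega_0$ has at most $m3^dr^R\le M^{1/2}k^{1/4}\le\sqrt k$ nonzero entries, and
$$
\|\Omega-\Omega_0\|_2\le\|\Omega-\Omega_0\|_1\le3C_1\sqrt k\,\epsilon=o(1).\tag{10}
$$
A row of $A$ has at most $r3^{2d}\le r\sqrt M$ nonzero entries, each of magnitude at most one, and its $\ell_1$ norm is at most $2\gamma D+1$. For large $M_0$ it follows that
$$
\|\Omega\|_1\le3+\gamma M^{1/4}\le M,\qquad\sum_i|\omega_{ij}|^q\le1+r\sqrt M+\frac{3C_1c_{n,p}}{\sqrt k}\le c_{n,p}.
$$
Finally, $\|\Omega-I\|_2\le\beta+o(1)\le1-1/K$. Thus $\Omega\in\mathcal G$.

**Step 3: Solving linear equations on a subtree.** Fix a source $j$ with word $(f_1,\dots,f_R)$, and put $U=\{j\}\cup U_0\cup\dots\cup U_R$. Then $|U|\le3\sqrt k$, and $U$ contains the support of $\omega_j$. Write $\operatorname{av}_G z$ for the average of $z$ over $G$.

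**Lemma 4.** *Let $g$ be a real vector supported on $U$, and let $z=\Sigma_0g$ satisfy $|z_U|_\infty\le C_1$. Each of the following quantities has magnitude at most $\theta/2$:*

*(a) $z_i$, for $i\notin U$;*

*(b) $g_i-z_i$, for $i\in U_R\cup\{j\}$;*

*(c) $g_i-z_i+\gamma\,x_{f_{\ell+1}}(i)\operatorname{av}_{G(P,f_{\ell+1})}z$, for $i$ in a cell $P\subset U_\ell$ with $\ell<R$.*

The lemma is proved in Section 6.5.

**Step 4: Identifying the solution.** Work on $\mathcal E$ and on the event that $|\operatorname{av}_G\xi_{\cdot j}|\le\epsilon/20$ for all groups $G$ and all sources $j$. For large $M_0$, Lemma 1(a) shows that the latter event has probability tending to one. By Lemma 3, (8) and (10),
$$
0.9\,\delta\epsilon\le\lambda_{ij}\le1.1\,\delta\epsilon\qquad(i\ne j).\tag{11}
$$
Suppose that column $j$ has no exceptional pair.

Let $\chi_i=1$ on $U_R$, and $\chi_i=\operatorname{sgn}x_{f_{\ell+1}}(i)$ on $U_\ell$ for $\ell<R$. Define sign vectors on $U$ by $s_j=s'_j=1$ and
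$$s_i=\tau_\ell\chi_i,\qquad s'_i=\tau'_\ell\chi_i\qquad(i\in U_\ell).$$
For program (L), take all $\tau_\ell=\tau'_\ell=1$. For program (D), take
$$
\tau_R=\tau'_R=1,\qquad\tau_\ell=\tau'_{\ell+1},\qquad\tau'_\ell=-\tau_{\ell+1}.
$$
Since $|U|\epsilon\to0$, we have $\hat\Sigma_{UU}\succeq I/(2K)$. Define vectors $b$ and, for (D), $y$, both supported on $U$, by
$$
(\hat\Sigma b-e_j)_i=-\lambda_{ij}s'_i,\qquad(\hat\Sigma y)_i=s_i\qquad(i\in U).\tag{12}
$$

Put $h=(b-\omega_j)/\epsilon$, and let $g$ be $h$ or $y$. By (4) and (5), $|(\hat\Sigma g)_U|_\infty\le C_1-1$. Hence $|g|_1\le C|U|\le C\sqrt k$. By (10), $|\hat\Sigma-\Sigma_0|_\infty\le C\sqrt k\,\epsilon$, and therefore
$$|\Sigma_0g-\hat\Sigma g|_\infty\le Ck\epsilon=o(1).$$
So Lemma 4 applies to both vectors. We check the optimality conditions on three sets of coordinates.

*Outside $U$.* Lemma 4(a), (4) and (5) give
$$
|(\hat\Sigma b-e_j)_i|\le|\xi_{ij}|+(\theta/2+o(1))\epsilon<\lambda_{ij},\qquad|(\hat\Sigma y)_i|<1.\tag{13}
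$$

*On $U_R\cup\{j\}$.* Lemma 4(b) gives $|h_i|\le2C_1$, while $\omega_{ij}\ge3C_1\epsilon$. Thus $b_i>0$. It also gives $y_i\ge1/2-o(1)>0$.

*On $U_\ell$ with $\ell<R$.* In every group $G\subset U_{\ell+1}$, at least two thirds of the $\chi_i$ equal one. By (5), (11) and (12),
$$
-\tau'_{\ell+1}\operatorname{av}_G(\Sigma_0h)\ge\delta\Big(\frac{2(0.9)}3-\frac{1.1}3\Big)-\frac1{20}-o(1)\ge\frac14,
$$
$$
\tau_{\ell+1}\operatorname{av}_G(\Sigma_0y)\ge\frac13-o(1)\ge\frac14.
$$
Since $|x_f(i)|\ge1$, Lemma 4(c) now gives
$$
s_ih_i\ge\gamma/4-2C_1=\Lambda,\qquad s'_iy_i\ge\Lambda.\tag{14}
$$

We have shown that $b$ has signs $s$ on $U$ and that $y$ has signs $s'$. Thus (2) or (3) holds, and $b$ is a solution.

It is the only solution. For (D), every solution satisfies complementary slackness with $y$. By (13) it is supported on $U$, and since $y_i\ne0$ on $U$ it satisfies the first system in (12). For (L), all solutions have the same value of $\hat\Sigma b$, and (13) again confines them to $U$. In both cases, invertibility of $\hat\Sigma_{UU}$ gives uniqueness.

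**Step 5: Counting columns.** Fix $i$ in the root cell. By Lemma 1(c) and Markov's inequality, with probability tending to one at least $N/2$ source columns have no exceptional pair. For each such $j$ we have $\omega_{ij}=0$ and, by (14), $|\tilde\omega_{ij}|\ge\Lambda\epsilon$. By Theorem 3, column $i$ of $\tilde\Omega$ has at most $Ck$ nonzero entries. For large $M_0$, (9) gives $Ck\le N/4$. At least $N/4$ indices $j$ therefore have all three properties, and (9) completes the proof. ∎

## 5 Discussions

The same estimated columns lead to three different worst-case rates over $\mathcal G$.

| Final step | Worst-case loss under (1) |
|---|---|
| Projection in the matrix $\ell_1$ norm | at most $Ck\epsilon$ under every $\ell_w$ norm |
| Keeping the smaller entry | exact order $M^{\nu(w)}k\epsilon$ |
| Averaging, or no symmetrization | $k^{\Theta(\log M)}\epsilon$ under the spectral norm, for large enough $p$ |

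Theorem 5 also applies to graph selection. If two variables are joined whenever either one selects the other, the estimated graph can have a vertex with a number of false neighbors proportional to $p$. Since $\Lambda$ is arbitrary, thresholding at a multiple of $\epsilon$ that does not depend on $M$ does not prevent this.

Some questions remain open. The constants in the two exponents of Theorem 1(ii) do not match. Our results do not cover tuning by cross-validation, ACLIME with $\delta\le\sqrt2$, or programs that impose symmetry as a constraint.

## 6 Proofs

### 6.1 Proofs of Lemmas 1, 2 and 3

**Proof of Lemma 1.** The ridge term contributes $O(1/n)=o(\epsilon)$ and can be ignored. Write $(n-1)\Sigma^*=\sum_{l=1}^{n-1}Z_lZ_l^T$ with independent $Z_l\sim N(0,\Sigma)$. Part (a) follows from polarization and the chi-square tail bound. A union bound then gives the two entrywise bounds in (b). It also gives $\omega_j^T\Sigma^*\omega_j=\omega_{jj}+O(\epsilon)$ for all $j$, with probability tending to one.

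Fix $j$. As in Lemma 1 of CLZ, the vector $W=(\omega_j^TZ_l)_l$ is independent of $(Z_{li})_{l,\,i\ne j}$. Hence the variables
$$
g_i=\frac{\sum_lZ_{li}W_l}{|W|_2\sqrt{\sigma_{ii}}},\qquad i\ne j,
$$
are jointly normal with unit variances, and their correlation matrix has spectral norm at most $K^2$. Choose $\delta_2\in(\sqrt2,\delta_1)$. On the event above, an exceptional pair has $|g_i|>\delta_2\sqrt{\log p}$. This occurs for some $i$ with probability at most $2p^{1-\delta_2^2/2}\to0$, which proves (c).

Choose $0<a<1$ and an integer $m$ such that $m\{\delta_2^2/(2+2a)-1\}\ge2$. Each index has absolute correlation above $a/m$ with at most $K^4m^2/a^2$ indices, itself included. By greedy selection, any set of at least $K^4m^3/a^2$ indices contains $m$ whose pairwise absolute correlations are at most $a/m$.

A signed sum of such $m$ variables has variance at most $m(1+a)$. So the probability that some such set has all $|g_i|>\delta_2\sqrt{\log p}$ is at most
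$$(2p)^mp^{-m\delta_2^2/(2+2a)}\le2^mp^{-2}.$$
A union bound over $j$ handles all columns. For rows, exchange the roles of $Z_l$ and $\Omega Z_l$. ∎

**Proof of Lemma 2.** By (2)–(5), $|\hat\Sigma v|_\infty\le C_1-1$. Let $i\notin S_j$. For (L),
$$
\epsilon^2h_i(\hat\Sigma h)_i=(b_i-\omega_{ij})(u_i-\xi_{ij})\le-\theta\epsilon|b_i|+C_1\epsilon|\omega_{ij}|.
$$
Since $|b_i|\ge\epsilon|h_i|-|\omega_{ij}|$, this gives (6) with $\alpha=1$.

For (D), (3) and (4) give $h_i(\hat\Sigma y)_i\ge|h_i|-2|\omega_{ij}|/\epsilon$ and $y_i(\hat\Sigma h)_i\le-\theta|y_i|$. Therefore
$$
\operatorname{Im}\{\bar v_i(\hat\Sigma v)_i\}=h_i(\hat\Sigma y)_i-y_i(\hat\Sigma h)_i\ge\theta|v_i|-2|\omega_{ij}|/\epsilon.
$$
This gives (6) with $\alpha=\sqrt{-1}+\theta/(2C_1)$.

Sum (6) over $i\notin S_j$, and use $|\hat\Sigma v|_\infty\le C_1$ on $S_j$. Because $v^*\hat\Sigma v$ is real and nonnegative,
$$
c\,v^*\hat\Sigma v+\tfrac\theta2|v|_1\le C|v_{S_j}|_1+Ck\le C\sqrt k\,|v|_2+Ck.\tag{15}
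$$
In particular $|v|_1^2\le Ck|v|_2^2+Ck^2$. Since $k\epsilon\to0$,
$$
v^*\hat\Sigma v\ge|v|_2^2/K-C\epsilon|v|_1^2\ge|v|_2^2/(2K)-k.
$$
Substituting in (15) gives $|v|_2^2\le Ck$ and then $|v|_1\le Ck$. Hence $|(\hat\Sigma-\Sigma)v|_\infty\le Ck\epsilon=o(1)$, and $|\Sigma h|_\infty\le C_1$. The last bound in (7) follows from $h=\Omega\Sigma h$. ∎

**Proof of Lemma 3.** For ACLIME, let $b'$ solve (D) with the admissible weights $\delta_0\epsilon\sqrt{\sigma_{ii}\omega_{jj}}$. A solution exists because $\hat\Sigma$ is invertible. By Lemma 2, $|b'-\omega_j|_1\le Ck\epsilon=o(1)$. Since $\sigma_{jj}\omega_{jj}\ge1$,
$$\sqrt{\sigma_{ii}\omega_{jj}}\le(\sigma_{ii}\vee\sigma_{jj})\omega_{jj}.$$
As $\delta_0<\delta$, the vector $b'$ is feasible in Step 1 of ACLIME.

The solution $b$ of that step therefore has $|b|_1\le|\omega_j|_1+Ck\epsilon$. For $g=b-\omega_j$ this implies
$$|g|_1\le2|g_{S_j}|_1+Ck\epsilon\le C\sqrt k\,|g|_2+Ck\epsilon.$$
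The constraint gives $|\hat\Sigma g|_\infty\le C\epsilon(1+|g|_1)$, and so $|g|_2^2\le C\epsilon(|g|_1+|g|_1^2)$. Combining these bounds,
$$|g|_1^2\le Ck\epsilon(|g|_1+|g|_1^2)+Ck^2\epsilon^2.$$
Thus $|g|_1\le Ck\epsilon$ and $\breve\omega_{jj}=\omega_{jj}+o(1)$.

For the nodewise Lasso, put $b=\omega_{jj}\hat\beta$. It satisfies (2) at every $i\ne j$ with the admissible weights $\delta\epsilon\,\omega_{jj}$, and $h_j=0$. The proof of the first two bounds in (7) needs no condition at a coordinate where $v$ vanishes. Hence $|b-\omega_j|_1\le Ck\epsilon$ and $(\hat\Sigma b)_j=1+o(1)$. It follows that $\tilde\omega_{jj}=\omega_{jj}/(\hat\Sigma b)_j=\omega_{jj}+o(1)$. ∎

### 6.2 Proof of Theorem 2

By symmetry and duality we may assume $w\le2$. Let $\Delta=\tilde\Omega-\Omega$. By Lemmas 2 and 3,
$$
\|\Delta\|_1\le Ck\epsilon,\qquad\max_j\sum_i\Delta_{ij}^2\le Ck\epsilon^2,\qquad|\Delta|_\infty\le C_1M\epsilon.\tag{16}
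$$
The error $|\hat\omega_{ij}-\omega_{ij}|$ is at most $|\Delta_{ij}|\vee|\Delta_{ji}|$. Because the smaller entry is kept, it is also at most $(|\Delta_{ij}|\wedge|\Delta_{ji}|)+2|\omega_{ij}|$. With $Y_{ij}=|\Delta_{ij}|\wedge2|\omega_{ij}|$, we obtain
$$
|\hat\omega_{ij}-\omega_{ij}|\le(|\Delta_{ij}|\wedge|\Delta_{ji}|)+Y_{ij}+Y_{ji}.
$$
The first term defines a symmetric matrix with column sums at most $Ck\epsilon$, so its $\ell_w$ norm is at most $Ck\epsilon$.

Every row of $Y$ satisfies $\sum_jY_{ij}^q\le2k\epsilon^q$. Together with (16), this gives
$$\|Y^T\|_1\le CM^{1-q}k\epsilon,\qquad\|Y^T\|_\infty\le Ck\epsilon.$$
Hölder's inequality, with exponents $2-q$ and $(2-q)/(1-q)$, gives
$$
\Big|\sum_iY_{ij}x_i\Big|^{2-q}\le\Big(\sum_iY_{ij}^2\Big)^{1-q}\sum_iY_{ij}^q|x_i|^{2-q}.
$$
Summing over $j$,
$$\|Y^T\|_{2-q}^{2-q}\le C(k\epsilon^2)^{1-q}k\epsilon^q=C(k\epsilon)^{2-q}.$$
Now apply Riesz–Thorin interpolation on $[1,2-q]$ and on $[2-q,\infty]$. For $w\le2$ it yields $\|Y^T\|_w\le CM^{\nu(w)}k\epsilon$ and $\|Y\|_w=\|Y^T\|_{w/(w-1)}\le Ck\epsilon$. ∎

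### 6.3 Proof of Theorem 3

Fix a column $j$. If $i\notin S_j$ and $\tilde\omega_{ij}\ne0$, then (2)–(5) give $|(\hat\Sigma v)_i|\ge\theta$. By (7),
$$
|(\Sigma v)_i|\ge\theta/2.\tag{17}
$$
Since $|\Sigma v|_2^2\le Ck$ and $|S_j|\le Ck$, the column has at most $Ck$ nonzero entries. For the rows we prove a weighted form of this estimate.

*The weights.* Put $a_{ij}=1$ for $i\in S_j$, and $a_{ij}=|\omega_{ij}|/\epsilon\le1$ otherwise. On $\mathcal E$ every row of $(a_{ij})$ sums to at most $Ck$. Define
$$
W=(|\omega_{il}|+1/p)_{i,l},\qquad\Gamma=\sum_{l\ge0}\Big(\frac W{4M}\Big)^l,\qquad\pi=\pi^{(j)}=\Gamma a_{\cdot j}.
$$
The row sums of $W$ are at most $2M$, so those of $\Gamma$ are at most $2$. The vector $\pi$ is strictly positive, and
$$
\pi\ge a_{\cdot j},\qquad W\pi\le4M\pi,\qquad\sum_j\pi_i^{(j)}\le Ck\quad\text{for every }i.\tag{18}
$$

*Conjugation.* Let $\Pi=\operatorname{diag}(\pi)$ and $F(\zeta)=\Pi^{-\zeta}\Omega\Pi^\zeta$ for complex $\zeta$. For unit vectors $x,x'$, the Cauchy–Schwarz inequality and (18) give
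$$
|x^*F(1/2)x'|^2\le\Big(\sum_{i,l}|\omega_{il}|\frac{\pi_l}{\pi_i}|x_i|^2\Big)\Big(\sum_{i,l}|\omega_{il}||x'_l|^2\Big)\le4M^2.
$$
Imaginary powers of $\Pi$ are unitary and $F(-\zeta)=F(\zeta)^T$, so $\|F(\zeta)\|_2$ depends only on $|\operatorname{Re}\zeta|$. Also $\|F(0)\|_2\le K$. The three-lines theorem gives
$$\|F(\zeta)\|_2\le eK\qquad\text{for }|\zeta|\le\rho:=\frac1{2\log(2M)}.$$
Let $t=\kappa\rho$, where $0<\kappa<1-q$ is a small constant. By the Schwarz lemma, $\|F(t)-\Omega\|_2\le(e+1)K\kappa$. Put $\Psi=\Pi^{-t}$. Inverting, and taking $\kappa$ small enough, we obtain
$$
\|\Psi\Sigma\Psi^{-1}-\Sigma\|_2\le\frac{\operatorname{Re}\alpha}{4K}.\tag{19}
$$

*The weighted estimate.* By (6) and (7), $\operatorname{Re}\{\alpha\bar v_i(\Sigma v)_i\}$ is at most $Ca_{ij}$ for $i\notin S_j$. For $i\in S_j$ it is at most $C|v_i|$. Multiply by $\pi_i^{-2t}$ and sum. Using $\pi\ge a_{\cdot j}$ and $1-2t>q$,
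$$
\operatorname{Re}\{\alpha(\Psi v)^*(\Psi\Sigma\Psi^{-1})(\Psi v)\}\le C|v|_1+C\sum_{i\notin S_j}a_{ij}^{1-2t}\le Ck.
$$
By (19), the left side is at least $c|\Psi v|_2^2$. Hence $|\Psi v|_2^2\le Ck$, and a second use of (19) gives $|\Psi\Sigma v|_2^2\le Ck$.

If $i\notin S_j$ and $\tilde\omega_{ij}\ne0$, then (17) implies
$$\pi_i^{(j)}\ge(Ck)^{-1/(2t)}.$$
The same bound holds for $i\in S_j$, where $\pi_i^{(j)}\ge1$. By the last inequality in (18), row $i$ of $\tilde\Omega$ has at most
$$(Ck)^{1+\log(2M)/\kappa}\le k^{C\log M}$$
nonzero entries.

*The loss.* By (16), each nonzero entry has error at most $C_1M\epsilon$. Where $\tilde\omega_{ij}=0$ we have $|\Delta_{ij}|=|\omega_{ij}|\le C_1M\epsilon$, and these errors sum to at most $c_{n,p}(C_1M\epsilon)^{1-q}$ along a row. Since $M\le\sqrt k$, we get $\|\Delta\|_\infty\le k^{C\log M}\epsilon$. Interpolation with $\|\Delta\|_1\le Ck\epsilon$ bounds every $\ell_w$ norm of $\Delta$ and of $\Delta^T$. ∎

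### 6.4 Proof of Theorem 4

By duality we may assume $w\le2$. It suffices to prove the lower bound $cM^{(2-q)/w-1}k\epsilon$. When this exponent is negative, we apply that bound to the subclass with $M$ replaced by $M_0$.

*Construction.* Put $B=3C_1$ and $\kappa=(1-1/K)/2$, and let $\varrho>0$ be a small constant. Take disjoint sets $H$, $J$ and $T_i$ for $i\in H$, with
$$
|H|=\lfloor k/M^2\rfloor,\qquad|J|=\lfloor\varrho kM^{-q}\rfloor,\qquad|T_i|=m=\lfloor\varrho M^2\rfloor.
$$
They contain at most $k$ variables in total. Let $T=\bigcup_iT_i$ and $M'=\kappa\sqrt m\asymp M$, and put $\beta_\pm=(B\pm\delta/2)M'\epsilon$. Define symmetric matrices $\Omega^+$ and $\Omega^-$ with unit diagonal by
$$
\omega_{il}=\frac\kappa{\sqrt m}\ \ (i\in H,\ l\in T_i),\qquad\omega_{lj}=\pm B\epsilon\ \ (l\in T,\ j\in J),\qquad\omega_{ij}=\beta_\pm\ \ (i\in H,\ j\in J).
$$
All other entries are zero.

The $H$–$T$ part has spectral norm $\kappa$, and the other two parts have spectral norm $O(k\epsilon)$. The off-diagonal $\ell_1$ norm of a row is $M'(1+o(1))$ on $H$, at most $1/2$ on $T$, and $o(1)$ on $J$. The sums of $q$th powers along rows in $H$, $T$ and $J$ are at most, respectively,
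$$
1+(\sqrt\varrho+2B\varrho)c_{n,p},\qquad2+B\varrho\,c_{n,p},\qquad1+(B\varrho+2BM^{q-2})c_{n,p}.
$$
The first of these uses $M^{2-q}\le c_{n,p}$. Taking $\varrho$ small and then $M_0$ large, we have $\Omega^\pm\in\mathcal G$.

*The column estimates.* Under either matrix, work on $\mathcal E$ and on the event that
$$\Big|m^{-1/2}\sum_{l\in T_i}\xi_{lj}\Big|\le C\epsilon\qquad(i\in H,\ j\in J).$$
By Lemma 1, their intersection has probability tending to one.

Fix $j\in J$ and $l\in T$. By (7), $|\tilde\omega_{lj}-\omega_{lj}|\le2C_1\epsilon<B\epsilon$, so $\tilde\omega_{lj}$ has the sign of $\omega_{lj}$. For (L), this gives $u_l=\mp\lambda_{lj}$. For (D), it gives $(\Sigma y)_l=\pm1+o(1)$, while $|\Sigma y|_\infty\le1+o(1)$. Row $l$ of $\Omega$ has off-diagonal $\ell_1$ norm at most $1/2$, so $y_l=(\Omega\Sigma y)_l$ has sign $\pm$. By (3), again $u_l=\mp\lambda_{lj}$.

With $A=I-\Omega$, the identity $\Sigma=I+A+A\Sigma A$ shows that $\sigma_{ll}=1+O(1/m)+o(1)$. Lemma 3, (5) and (7) now give
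$$
(\Sigma h)_l=\mp\delta-\xi_{lj}/\epsilon+O(1/m)+o(1)\qquad(l\in T).
$$
Since $h=\Omega\Sigma h$ and $|\Sigma h|_\infty\le C_1$, for $i\in H$ we have
$$
h_i=(\Sigma h)_i+\frac\kappa{\sqrt m}\sum_{l\in T_i}(\Sigma h)_l+\beta_\pm\sum_{j'\in J}(\Sigma h)_{j'}=\mp\delta M'+O(1)+o(M').
$$
On the other hand, row $j$ of $\Omega$ has $\ell_1$ norm at most $2$. Applying (7) to column $i$ gives $\tilde\omega_{ji}=\beta_\pm+O(\epsilon)$. Therefore, under $\Omega^\pm$,
$$
(\tilde\omega_{ij},\tilde\omega_{ji})=(\beta_\mp,\beta_\pm)+O(\epsilon)+o(M'\epsilon)\qquad(i\in H,\ j\in J).
$$

*The loss.* For large $M_0$ both coordinates of this pair are positive. By regularity, under either matrix every entry of $\hat\Omega^\phi$ on $H\times J$ equals
$$\phi(\beta_+,\beta_-)+L\{O(\epsilon)+o(M'\epsilon)\}.$$
The number $\phi(\beta_+,\beta_-)$ is at distance at least $\delta M'\epsilon/2$ from one of $\beta_+$ and $\beta_-$. Choose the corresponding matrix. For large $M_0$, all errors on $H\times J$ then have the same sign and magnitude at least $\delta M'\epsilon/4$. Applying the error matrix to $1_H$ gives
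$$
\|\hat\Omega^\phi-\Omega\|_w\ge\frac{\delta M'\epsilon}4\,|J|^{1/w}|H|^{1-1/w}\ge cM^{(2-q)/w-1}k\epsilon.\qquad∎
$$

### 6.5 Proof of Lemma 4

The sources and unused variables are isolated in $\Omega_0$, so $g_i=z_i$ for them. For $i$ in a cell $P\subset G(P',f')$, the equation $g=\Omega_0z$ reads
$$
g_i=z_i-\gamma\sum_{f\in\mathcal F}x_f(i)\operatorname{av}_{G(P,f)}z-\frac\gamma{r3^d}\langle x_{P',f'},z\rangle.\tag{20}
$$
The sum is absent at depth $R$, and the last term is absent at the root. If $P'\subset U$, the last term has magnitude at most $4\gamma C_1/(3r)\le\eta C_1\le\theta/2$. This proves (b).

Call $G(P,f)$ a *side group* if $P\subset U$ but the group is outside $U$. By (8), $\Sigma_0$ links a variable only to its own group (its own cell at the root), its parent cell and its child cells. Hence $z$ vanishes outside $U$ and the side groups. On a side group, (20) reduces to
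$$
z_i=\frac\gamma{r3^d}\langle x_{P,f},z\rangle\qquad(i\in G(P,f)).\tag{21}
$$
This has magnitude at most $4\gamma C_1/(3r)$, which proves (a).

Now let $P\subset U_\ell$ with $\ell<R$. By (21), the terms with $f\ne f_{\ell+1}$ in (20) add up to
$$
-\frac{2\gamma^2}r\sum_{f\ne f_{\ell+1}}\frac{x_f(i)\langle x_f,z_P\rangle}{|x_f|_2^2}.
$$
The $D$ orthogonal vectors $x_f$ span the space of even functions on $\mathbb F_3^d$ with mean zero, since that space has dimension $D$. The orthogonal projection onto it maps $z_P$ to
$$i\mapsto\tfrac12(z_i+z_{-i})-\operatorname{av}_Pz,$$
so its $\ell_\infty$ operator norm is at most $2$. The projection onto a single $x_f$ has $\ell_\infty$ operator norm $4/3$. The quantity in (c) is therefore at most
$$
\Big(\frac{2\gamma^2}r\cdot\frac{10}3+\frac{4\gamma}{3r}\Big)C_1\le\eta C_1\le\frac\theta2
$$
in magnitude. ∎
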